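\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{The}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem*{Problem}{Problem formulation}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}
\newtheorem{Ex}{Example}

\newcommand{\T}{\mathsf{T}}
\newcommand{\qi}{\mathbf{i}}
\newcommand{\qj}{\mathbf{j}}
\newcommand{\qk}{\mathbf{k}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Ctr}{\mathcal{C}}

\begin{document}

\title{The Quaternionic Ackermann Formula via a Dimension Count and One Scalar Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sebek showed that Ackermann's formula assigns the right spectrum of a controllable single-input quaternionic system of order $n$ when the target is a real monic polynomial of degree $n$. We prove this theorem from a dimension count and one scalar identity, with no companion form, matrix similarity, determinant, or polynomial factorization. For the same systems, the argument also covers targets with quaternionic coefficients, provided that the factors in the formula are reordered. A matrix version of the argument recovers the closed-loop companion form and, for real targets, the multiplicities of the poles.
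\end{abstract}

\section{Introduction}
Ackermann's formula \cite{Ackermann} expresses the pole-placing gain of a controllable single-input system through the controllability matrix and the target polynomial. Its usual proofs rely on the characteristic polynomial, which has no direct counterpart over the quaternions $\HH$. Sebek \cite[Thm.~6]{Sebek} proved that the formula nevertheless assigns the right spectrum of a quaternionic system if the target has real coefficients.

That proof passes through companion coordinates. It establishes existence and uniqueness of the controllable companion form, finds the right spectrum of a companion matrix, matches coefficients, and carries the gain back by an intertwining lemma. The dual theorem for observers \cite{SebekObs} is proved along the same route. Companion forms of controllable pairs over division rings appear earlier in \cite[Prop.~3.2]{Bolotnikov}, and the relation between zeros and companion eigenvalues in \cite{DeLeo,ChapmanMachen}. Over $\RR$, the derivation from left eigenvectors in \cite{Bajcinca} also uses companion coordinates, together with determinants.

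The contribution of this note is a proof that needs none of these stages. For a fixed $\lambda\in\HH$, the open-loop equation $Av+Bu=v\lambda$ has more unknowns than equations, so it has a nonzero solution $(v,u)$. If $K$ is the Ackermann gain for a real target $a_d$, every such solution satisfies
\[
Kv+u=y\,a_d(\lambda)
\]
with a nonzero scalar $y$. The solution therefore obeys the feedback law $u=-Kv$ exactly when $a_d(\lambda)=0$, which is the theorem.

Two classical ideas lie behind the argument. Describing closed-loop eigenvectors by the open-loop equation is the basis of eigenstructure assignment \cite{Moore}; see \cite{MehrmannXu} for explicit single-input formulas. The last row of the inverse controllability matrix, already used in \cite{Ackermann}, defines an output of relative degree $n$, and differentiating such an output is the standard way to build companion coordinates \cite[Ch.~4]{Isidori}. We apply the second idea to one solution of the open-loop equation at a time, so these coordinates never have to be built.

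Sections~\ref{Sec:prelim} and~\ref{Sec:problem} fix the notation and the problem. Section~\ref{Sec:main} contains the whole proof of the formula. Section~\ref{Sec:more} applies the same argument to quaternionic targets and to multiplicities, and Section~\ref{Sec:concl} closes the note.

\section{Quaternionic Matrices and Polynomials}
\label{Sec:prelim}

\paragraph*{Scalars}
We use that $\HH$ is an associative division algebra of real dimension four, in which real numbers commute with all elements. The similarity class of $\lambda\in\HH$ is $[\lambda]=\{y\lambda y^{-1}:y\in\HH,\ y\ne0\}$.

\paragraph*{Vectors and matrices}
Linear combinations of columns carry their coefficients on the right. The columns of an invertible matrix form a basis of $\HH^n$, and a square matrix with a left inverse is invertible. The columns of the identity matrix are $e_1,\dots,e_n$.

\paragraph*{Right spectrum}
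A quaternion $\lambda$ is a \emph{right eigenvalue} of $M\in\HH^{n\times n}$ if $Mv=v\lambda$ for some nonzero $v\in\HH^n$. The classes of the right eigenvalues form the \emph{right spectrum} $\sigma_r(M)$; see \cite{Rodman} for background.

\paragraph*{Polynomials}
For $p(s)=\sum_kp_ks^k\in\HH[s]$ and $\lambda\in\HH$, put $p(\lambda)_r=\sum_kp_k\lambda^k$. We call $\lambda$ a \emph{right zero} if $p(\lambda)_r=0$. When $p$ is real, we drop the subscript and also write $p(M)=\sum_kp_kM^k$.

\section{Control Problem: Assigning the Right Spectrum}
\label{Sec:problem}
Let $n\ge1$, $A\in\HH^{n\times n}$, and $B\in\HH^n$. The feedback $u=-Kx$ turns $\dot x=Ax+Bu$ into $\dot x=(A-BK)x$. The pair $(A,B)$ is \emph{controllable} if
\[
\Ctr=[B,\ AB,\ \dots,\ A^{n-1}B]
\]
is invertible. In that case $B\neq0$, and we put $t=e_n^\T\Ctr^{-1}$. Read entry by entry, $t\Ctr=e_n^\T$ says that
\begin{equation}\label{Eq:t}
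tA^kB=0\quad(0\le k<n-1),\qquad tA^{n-1}B=1 .
\end{equation}

\begin{Problem}
For a controllable pair $(A,B)$ and a target polynomial
\begin{equation}\label{Eq:target}
a_d(s)=\sum_{k=0}^nd_ks^k,\qquad d_n=1,
\end{equation}
construct $K\in\HH^{1\times n}$ so that $\sigma_r(A-BK)$ consists of the classes of the right zeros of $a_d$.
\end{Problem}

\section{Ackermann Formula via the Open-Loop Equation}
\label{Sec:main}

\begin{The}[\emph{Quaternionic Ackermann formula} {\cite[Thm.~6]{Sebek}}]\label{Th:main}
Let $(A,B)$ be controllable, let the target \eqref{Eq:target} have real coefficients, and put
\begin{equation}\label{Eq:acker}
K=e_n^\T\Ctr^{-1}a_d(A).
\end{equation}
Then $\lambda\in\HH$ is a right eigenvalue of $A-BK$ if and only if $a_d(\lambda)=0$. In particular,
\[
\sigma_r(A-BK)=\{[\lambda]:a_d(\lambda)=0\}.
\]
\end{The}

\begin{proof}
Fix $\lambda\in\HH$ and consider the equation
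\begin{equation}\label{Eq:open}
Av+Bu=v\lambda,\qquad v\in\HH^n,\ u\in\HH .
\end{equation}

\noindent\emph{Step 1: Nonzero solutions exist, and each has $tv\ne0$.}
Over $\RR$, \eqref{Eq:open} consists of $4n$ homogeneous linear equations in $4n+4$ unknowns, so it has a nonzero solution. Any nonzero solution has $v\ne0$, because $B\ne0$. Write
\begin{equation}\label{Eq:expand}
v=\sum_{j=0}^mA^jBc_j,\qquad c_m\ne0,\quad m\le n-1 .
\end{equation}
Then \eqref{Eq:open} expresses $A^{m+1}Bc_m$ as a combination of $B,\dots,A^mB$. The columns of $\Ctr$ are independent, so $m=n-1$, and $tv=c_m\ne0$ by \eqref{Eq:t}.

\smallskip
\noindent\emph{Step 2: The identity.}
Multiply \eqref{Eq:open} on the left by $t,tA,\dots,tA^{n-1}$ in turn. By \eqref{Eq:t}, the term in $u$ survives only in the last product, so
\begin{equation}\label{Eq:chain}
\begin{aligned}
tA^kv&=(tv)\lambda^k\qquad(0\le k<n),\\
tA^nv+u&=(tv)\lambda^n .
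\end{aligned}
\end{equation}
Since the $d_k$ are real, $K=\sum_kd_k\,tA^k$ and
\begin{equation}\label{Eq:key}
Kv+u=\sum_{k=0}^nd_k(tv)\lambda^k=(tv)\,a_d(\lambda).
\end{equation}

\noindent\emph{Step 3: Conclusion.}
By definition, $\lambda$ is a right eigenvalue of $A-BK$ if and only if some nonzero solution of \eqref{Eq:open} has $Kv+u=0$. By Step~1 and \eqref{Eq:key}, this happens if and only if $a_d(\lambda)=0$.
\end{proof}

\begin{Rem}
A solution of \eqref{Eq:open} describes the trajectory $x(\tau)=ve^{\lambda\tau}$ driven by the input $ue^{\lambda\tau}$, and \eqref{Eq:chain} lists the derivatives of the output $tx$ at $\tau=0$. The classical use of this output takes its derivatives as new coordinates. Even in its most economical form, that route must show that the rows $t,\dots,tA^{n-1}$ form an invertible matrix, transform the closed loop, and then prove both inclusions for the right spectrum of a companion matrix. Here both inclusions are read from \eqref{Eq:key}.
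\end{Rem}

\begin{Rem}
Real, nonreal, and repeated zeros are treated alike, and $\lambda$ may be a right eigenvalue of $A$. The statement in \cite{Sebek} adds the comment that multiplicities are carried by $a_d$, since the set $\sigma_r$ does not record them. Theorem~\ref{Th:comp} below proves a precise form of this comment.
\end{Rem}

\begin{Ex}\label{Ex:one}
The pair used in \cite{Sebek} is
\[
A=\begin{bmatrix}1&\qi\\ \qj&\qk\end{bmatrix},\qquad
B=\begin{bmatrix}1\\ \qk\end{bmatrix},
\]
with $t=\tfrac14[1+\qi+\qj+\qk,\ -1+\qi-\qj+\qk]$. For $\lambda=-1+\qj$, equation \eqref{Eq:open} is solved by
\[
v=\begin{bmatrix}-1-\qi+\qj-\qk\\ -2\qi-2\qk\end{bmatrix},\qquad
u=-1+3\qi-5\qj+\qk,
\]
and $tv=1$. The target $s^2+2s+2$ vanishes at $\lambda$ and gives $K=[2+\qi+2\qk,\ -1+\qi-\qk]$. Direct multiplication yields $Kv=1-3\qi+5\qj-\qk=-u$, as \eqref{Eq:key} predicts.
\end{Ex}

\section{Quaternionic Targets and Multiplicities}
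\label{Sec:more}
The proof above used real coefficients only to move $d_k$ past $t$ and past $tv$. For a quaternionic target we therefore write the coefficients on the left from the start:
\begin{equation}\label{Eq:general}
K=\sum_{k=0}^nd_k\,e_n^\T\Ctr^{-1}A^k .
\end{equation}
This is the tangential evaluation of $a_d$ at $(t,A)$ in the sense of \cite[Eq.~(2.7)]{Bolotnikov}. For a real target it equals \eqref{Eq:acker}.

\begin{The}[\emph{Quaternionic targets}]\label{Th:general}
Let $(A,B)$ be controllable and let the target \eqref{Eq:target} lie in $\HH[s]$. Then the gain \eqref{Eq:general} satisfies
\[
\sigma_r(A-BK)=\{[\lambda]:a_d(\lambda)_r=0\}.
\]
\end{The}

\begin{proof}
Fix $\lambda\in\HH$. By Step~1, the solutions of \eqref{Eq:open} form a real space of dimension at least four on which $(v,u)\mapsto y=tv$ is injective. Hence $y$ takes every value in $\HH$. For a nonzero solution, \eqref{Eq:chain} gives
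\[
Kv+u=\sum_{k=0}^nd_k\,y\lambda^k=a_d(y\lambda y^{-1})_r\;y .
\]
So $\lambda$ is a right eigenvalue of $A-BK$ if and only if $[\lambda]$ contains a right zero of $a_d$.
\end{proof}

To count multiplicities, regard $v\mapsto Mv$ as a linear map of $\HH^n\cong\CC^{2n}$, with complex scalars acting on the right. The \emph{algebraic multiplicity} of a class is half the number of eigenvalues of this map that lie in the class, counted with multiplicity. It is unchanged by similarity of $M$.

\begin{The}[\emph{Closed-loop structure}]\label{Th:comp}
Under the assumptions of Theorem~\ref{Th:general}, let $\Lambda$ be the lower companion matrix of $a_d$, whose rows are $e_2^\T,\dots,e_n^\T$ and $-[d_0,\dots,d_{n-1}]$.
\begin{enumerate}
\item For the gain \eqref{Eq:general}, there is an invertible $T$ with
\begin{equation}\label{Eq:similar}
T^{-1}(A-BK)T=\Lambda,\qquad T^{-1}B=e_n .
\end{equation}
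\item If $a_d$ is real, the algebraic multiplicity of $[\lambda]$ for $A-BK$ is the number of complex roots of $a_d$ in $[\lambda]$, counted with multiplicity.
\item No other pair $(K,T)$ satisfies \eqref{Eq:similar}.
\end{enumerate}
\end{The}

For the proof we replace $\lambda$ in \eqref{Eq:open} by a matrix, as in pole assignment by Sylvester's equation \cite{BdS}.

\begin{Lem}[\emph{Matrix form of Steps 1 and 2}]\label{Lem:matrix}
Let $(A,B)$ be controllable. For any $L\in\HH^{n\times n}$ and $Y\in\HH^{1\times n}$, there are $V\in\HH^{n\times n}$ and $U\in\HH^{1\times n}$ with $AV+BU=VL$ and
\[
tA^kV=YL^k\quad(0\le k<n),\qquad tA^nV+U=YL^n .
\]
\end{Lem}

\begin{proof}
The solutions of $AV+BU=VL$ form a real space of dimension at least $4n$. A nonzero solution has $V\ne0$. Expand $V$ as in \eqref{Eq:expand}, where the $c_j$ are now the rows of $\Ctr^{-1}V$. Every column of $A^{m+1}Bc_m$ is then a combination of $B,\dots,A^mB$, so again $m=n-1$ and $tV=c_m\ne0$. Thus $(V,U)\mapsto tV$ is injective on the solution space, and hence onto $\HH^{1\times n}$. Take the solution with $tV=Y$, multiply its equation by $t,tA,\dots,tA^{n-1}$, and use \eqref{Eq:t}.
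\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th:comp}]
\emph{Part 1.} Apply Lemma~\ref{Lem:matrix} with $L=\Lambda$ and $Y=e_1^\T$. We have $e_1^\T\Lambda^k=e_{k+1}^\T$ for $k<n$ and $e_1^\T\Lambda^n=-[d_0,\dots,d_{n-1}]$. Therefore
\[
KV+U=\sum_{k=0}^nd_k\,e_1^\T\Lambda^k=0,
\]
and so $(A-BK)V=V\Lambda$. The relations $tA^kV=e_{k+1}^\T$ for $k<n$ say that $T=V$ has an inverse with rows $t,\dots,tA^{n-1}$. Then $T^{-1}B=e_n$ is \eqref{Eq:t}.

\emph{Part 2.} If $a_d$ is real, $\Lambda$ is a real matrix with characteristic polynomial $a_d$. It acts on $\HH^n=\CC^n\oplus\qj\CC^n$ as $\Lambda\oplus\Lambda$, whose characteristic polynomial is $a_d^2$. The claim follows from Part~1.

\emph{Part 3.} This is the standard uniqueness argument, as in \cite[Thm.~1]{Sebek}. Let $(K,T)$ be any pair satisfying \eqref{Eq:similar}, and let $w_1,\dots,w_n$ be the rows of $T^{-1}$. For $k<n$ we have $w_kB=0$ and $w_{k+1}=w_k(A-BK)=w_kA$. Together with $w_nB=1$, this gives $w_1\Ctr=e_n^\T$. Hence $w_k=tA^{k-1}$ for all $k$. This fixes $T$, then $BK=A-T\Lambda T^{-1}$, and finally $K$, since $B\ne0$.
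\end{proof}

\begin{Rem}
By \eqref{Eq:similar}, $T^{-1}AT=\Lambda+e_nKT$ is also a lower companion matrix. If its last row is $-[a_0,\dots,a_{n-1}]$, then
\[
K=[d_0-a_0,\ \dots,\ d_{n-1}-a_{n-1}]\,T^{-1}.
\]
Thus \eqref{Eq:general} is the coefficient-matching gain of \cite[Thm.~5]{Sebek} written without coordinates, and Theorems~\ref{Th:general} and~\ref{Th:comp} reprove that result too. The failure for nonreal targets shown in \cite[Ex.~3(c)]{Sebek} concerns the different ordering $\sum_kt\,d_kA^k$.
\end{Rem}

\begin{Ex}[\emph{Example~\ref{Ex:one} continued}]
The monic quadratic with right zeros $-1+\qj$ and $-2+\qk$ has
\[
d_0=\tfrac13(8-3\qi-4\qj+\qk),\qquad d_1=\tfrac13(9-2\qi-\qj-\qk).
\]
Formula \eqref{Eq:general} reads $K=d_0t+d_1tA+tA^2$ and gives
\[
K=\tfrac13[10+\qj+8\qk,\ -6+5\qi+\qj-2\qk].
\]
This is the exact value of the gain reported to two digits in \cite[Ex.~2(c)]{Sebek}. The solution $(v,u)$ of Example~\ref{Ex:one} again satisfies $Kv=-u$.
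\end{Ex}

\section{Conclusion}
\label{Sec:concl}
For controllable single-input quaternionic systems and real targets, Ackermann's formula follows from the identity $Kv+u=(tv)\,a_d(\lambda)$ on the solutions of $Av+Bu=v\lambda$. Writing the coefficients to the left of $t$ extends the formula to quaternionic targets. The companion form is not needed to locate the poles, and it can be recovered afterwards from the matrix version of the same argument.

\end{document}
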